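# Universal GNN Simulation at Single-Exponential Size Takes Exactly Three Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many rounds standard message passing needs to simulate *every* equivariant graph neural network (GNN) layer on a transformed graph of single-exponential size. As in the framework of Jogl, Thiessen, and Gärtner, the transformation is equivariant and may only copy input features. We measure its size instead of tying it to the running time of the layer. Inputs are relational structures of any fixed arity on $n$ points, stored as features on tuples.

We construct one graph of size $2^{O(n)}$ on which three rounds of the Weisfeiler-Leman algorithm determine the input up to isomorphism. Relational pooling and higher-order Weisfeiler-Leman have size $2^{\Theta(n\log n)}$ at this expressivity. We then prove that three is optimal: two rounds require $2^{(1/2-o(1))n\log\log n}$ vertices, already for a polynomial-time layer on simple graphs. Known methods show that no number of rounds allows size $2^{o(n)}$.

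The construction rests on a reconstruction theorem. After adding $O(1)$ bits per point on average, every structure of fixed arity is determined by the counts of its substructures on $2^{O((\log\log n)^2)}$ points.

## 1 Introduction

We investigate how far the simulation of GNNs by standard message passing can be pushed. Jogl et al. [2023] call a layer *weakly simulated with factor* $\zeta$ if every $\zeta$ rounds of the Weisfeiler-Leman algorithm (WL) on a transformed graph match one application of the layer. They show that factor 1 covers many architectures, and that nested aggregations and non-pairwise messages need factor 2. They leave open whether some architecture forces a large increase in time or space.

Their results suggest looking at all layers at once. If size is free, factor 2 always suffices: we add one vertex for each of the $n!$ orderings of the input. This raises two questions. How much of the factorial size is necessary, and does a larger factor help? We show that a third round reduces the size to $2^{O(n)}$, that two rounds cannot achieve this, and that further rounds can improve at most the constant in the exponent.

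**Related Work.** The smallest maximally expressive equivariant constructions that we know from the GNN literature have size $2^{\Theta(n\log n)}$. Relational pooling [Murphy et al., 2019] uses all orderings. The $k$-dimensional WL algorithm identifies all graphs for $k=n/4+o(n)$ [Kiefer and Neuen, 2024]. Improving this constant does not change the order $2^{\Theta(n\log n)}$, because $k=\Omega(n)$ is necessary [Cai et al., 1992].

The closest precursor of our upper bound is the combinatorial $2^{O(n)}$ isomorphism test for graphs by Goldberg [1983]. It branches depending on the input and iterates color refinement without a constant bound on the rounds. Luks [1999] obtained single-exponential time for hypergraphs by group theory. Our construction is independent of the input, uses three rounds, and covers every fixed arity.

Exponential lower bounds for symmetric circuits follow from the work of Anderson and Dawar [2017] and Dawar and Wilsenach [2020]. Dawar et al. [2026] prove depth hierarchies for symmetric algebraic circuits with quasi-polynomial gaps. Our separation occurs above size $2^{O(n)}$, where the usual support theorem gives no information.

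Cotta et al. [2021] build GNNs from graph reconstruction. Without labels, subgraphs on any fixed fraction below 1 of the vertices do not determine all graphs [Nýdl, 1992].

**Our Approach.** For the upper bound, we label few points and rewrite the structure as a disjoint union of small pieces. The rewriting uses formulas of depth $O(\log\log n)$. We then show that a further set of labeled points turns all these formulas into counts of small substructures. This removes the dependence of the number of rounds on $n$.

Several tools are borrowed:

- Reducing degrees by individualizing points goes back to Zemlyachenko [Zemlyachenko et al., 1985].
- Our intermediate normal form is a finite analogue of mutual algebraicity [Laskowski, 2013].
- We use the cluster sampling of Thorup and Zwick [2001] and a definable hitting set kernel as in Chen et al. [2017].
- We use the interpolation argument of Smolensky [1997] and the counting argument of Kelly [1957].

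For the lower bound, we hide the sign of a permutation in a bundle of long paths. An argument of Bochert [1889] shows that every vertex of a small encoding overlooks some crossing of two paths. The resulting cancellation is related to the alternating sums that characterize partition functions [Draisma et al., 2012].

**Main Contributions.** We prove a reconstruction theorem for labeled structures of fixed arity and derive a universal simulation with factor 3 and size $2^{O(n)}$ (Section 3). We prove that factor 2 requires size $2^{\Omega(n\log\log n)}$ (Section 4). The same example proves a conjecture of Markström [2014] on graph homomorphism polynomials.

## 2 Background

We fix an arity $r\ge2$, on which all implicit constants may depend. Logarithms have base 2, $[j]=\{1,\dots,j\}$, and $\{\!\{\cdot\}\!\}$ denotes a multiset. The set $V$ has $n$ elements, called *points*.

**Definition 2.1.** (Tuple Structure) A *tuple structure* has the objects $U=V^r$, the neighborhoods $\mathcal N_i(\bar x)=\{(x_i,\dots,x_i)\}$ for $i\in[r]$, and an arbitrary feature $F(\bar x)$ for every object. It has no edge features. We denote it by $F$. Its isomorphisms are the bijections of points that preserve $F$.

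This format can store any relational structure of Jogl et al. [2023] with $n$ objects and neighbor tuples of length less than $r$. The objects become points, and $F(\bar x)$ records the features and neighborhoods among the entries of $\bar x$.

For graphs, we write $(x,y)$ for the object $(x,y,\dots,y)$. We store adjacency on $(x,y)$, vertex colors on $(x,x)$, and a blank on all remaining objects.

**Definition 2.2.** (Encoding) An *encoding* is a directed graph $H$ with vertex and edge features such that

1. $H$ does not depend on $F$ and its vertex set contains $U$, and
2. every permutation of $V$, acting on $U$, extends to a feature-preserving automorphism of $H$.

We obtain $H(F)$ by concatenating $F(\bar x)$ to the feature of each $\bar x\in U$. The *size* of $H$ is its number of vertices and edges.

This is the structure-to-graph encoding of Jogl et al. [2023, Definition 3.1] for tuple structures, with its equivariance made explicit. WL starts with the vertex features $c_F^0$ of $H(F)$ and computes
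$$c_F^{t+1}(w)=\Big(c_F^t(w),\ \{\!\{(c_F^t(u),f_{uw})\mid (u,w)\text{ is an edge}\}\!\}\Big),$$
where $f_{uw}$ is the feature of the edge.

A GNN layer is modeled by a color update function $\phi$, which maps a structure and a coloring of its objects to a new coloring. We always assume that $\phi$ is *equivariant*, meaning that it commutes with isomorphisms.

An encoding weakly simulates $\phi$ with factor $\zeta$ if the following holds for all $t\ge0$. Whenever two objects, possibly of different structures, have the same WL color after $\zeta t$ rounds, they have the same color after $t$ applications of $\phi$. Jogl et al. also require that the encoding can be built in the time of one application of $\phi$. We drop this requirement and ask how large the encoding has to be.

**Definition 2.3.** (Universal Encoding) An encoding is *universal with factor* $\zeta$ if $c_F^\zeta(\bar x)=c_{F'}^\zeta(\bar x')$ implies that an isomorphism from $F$ to $F'$ maps $\bar x$ to $\bar x'$. We write $s_\zeta(n)$ for the least size of such an encoding, and $s_\zeta(n)=\infty$ if there is none.

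A universal encoding weakly simulates every $\phi$ with factor $\zeta$, because all colors computed by $\phi$ are isomorphism invariants. Conversely, an encoding that simulates every $\phi$ is universal, because $\phi$ may output the isomorphism type of $(F,\bar x)$. To compare structures of different sizes, we add $n$ to the features.

Relational pooling gives $s_2(n)=O(n!\,n^r)$. It has one vertex for every bijection $\pi:V\to[n]$, joined in both directions to every object $\bar x$ by edges with feature $\pi(\bar x)$.

## 3 Universal Simulation

We replace the orderings by labelings with a constant number of bits per point on average. Such a labeling cannot give every point its own name. We show that it can still make the structure recognizable from its small substructures.

**Definition 3.1.** (Labeling and Deck) A *labeling* is a map $\ell:V\to\{1,2,\dots\}$. Its *cost* is $\sum_v\log\ell(v)$. The *atomic type* $\operatorname{atp}(\bar y)$ of a tuple in $(F,\ell)$ records the equalities between its entries, their labels, and all values $F(y_{i_1},\dots,y_{i_r})$. The *$k$-deck* of $(F,\ell)$ is $\{\!\{\operatorname{atp}(\bar y)\mid\bar y\in V^k\}\!\}$.

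**Theorem 3.2.** *For every $r$ there is a constant $c$ with the following property. Let $n\ge4$ and $k=\lfloor2^{c(\log\log n)^2}\rfloor$. Every tuple structure $F$ on $n$ points has a labeling $\ell$ of cost at most $cn$ such that every labeled structure with the same $k$-deck as $(F,\ell)$ is isomorphic to $(F,\ell)$. Moreover, any $r$ prescribed points can be given labels that occur only once.*

*Proof sketch.* We maintain a partition of the unfinished points into definable classes of size at most $m$, starting with $m=n$. Naming a point within its class costs $O(\log m)$ bits. After naming $O(n/\log^2m)$ points, we can express all relations by definable relations of degree $(\log m)^{O(1)}$. Small components are then finished, and the others can be cut into classes of size $(\log m)^{O(1)}$. Repeating this step costs $O(n)$ bits in total.

It remains to read the defining formulas from the deck. We give unique labels to about $n/\log n$ further points. A quantifier with many witnesses has enough witnesses among these points. A quantifier with few witnesses is a polynomial of low degree in their number. Hence every formula becomes a linear combination of counts of small substructures. The full proof is in Appendix A. □

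**Definition 3.3.** (Deck Encoding) Take $c$ and $k$ from Theorem 3.2. The *deck encoding* has three kinds of vertices, marked by their features: the objects $\bar x\in V^r$, the tuples $\bar y\in V^k$, and the labelings $\ell$ of cost at most $cn$. It has the following edges.

1. There is an edge $\bar x\to\bar y$ if all entries of $\bar x$ occur in $\bar y$. Its feature is $\{(i_1,\dots,i_r)\mid(y_{i_1},\dots,y_{i_r})=\bar x\}$.
2. There is an edge $\bar y\to\ell$ for all $\bar y$ and $\ell$. Its feature is $(\ell(y_1),\dots,\ell(y_k))$.
3. There is an edge $\ell\to\bar x$ for all $\ell$ and $\bar x$. Its feature is $(\ell(x_1),\dots,\ell(x_r))$.

**Theorem 3.4.** *For fixed $r$, the deck encoding has size $2^{O(n)}$ and is universal with factor 3.*

*Proof sketch.* In the first round, each $k$-tuple learns its substructure. In the second, each labeling learns its deck. In the third, each object receives all decks, and one of them identifies it by Theorem 3.2. Details are in Appendix A.5. □

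## 4 Limits of Universal Simulation

Both the constructions for nested and non-pairwise aggregation by Jogl et al. [2023, Theorem 5.2] and relational pooling have factor 2. We show that this factor is incompatible with universality at size $2^{O(n)}$.

**Theorem 4.1.** *For all large $n$, there are non-isomorphic simple graphs $G^+$ and $G^-$ on $V$ with a common isolated point $o$ such that the object $(o,o)$ has the same color for both graphs*

1. *after one round on every encoding, and*
2. *after two rounds on every encoding with fewer than $2^{(1/2-o(1))n\log\log n}$ vertices.*

*A polynomial-time color update function separates the two objects in one application.*

*Proof sketch.* We take two gadgets, each with $m\approx\log n/(2\log\log n)$ ports on which its automorphisms induce exactly the even permutations. We connect the ports by $m$ long disjoint paths. The sign of this connection determines the isomorphism type.

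Crossing two paths at any position changes the sign. A vertex of the encoding that notices every possible crossing must have an orbit of size $m^{\Omega(n)}$. Every other vertex contributes equally, on average, to even and odd connections. The full proof is in Appendix B.1. □

The example has a second consequence. The *homomorphism polynomial* of order $q$ of a simple graph is
$$\mathcal P_q(G)=\sum_{\kappa:V(G)\to[q]}\ \prod_{v\in V(G)}x_{\kappa(v)}\prod_{uv\in E(G)}y_{\kappa(u)\kappa(v)},\qquad y_{ab}=y_{ba}.$$
Markström [2014, Conjecture 5.2] conjectured the following statement. We are not aware of an earlier proof.

**Corollary 4.2.** *For every $q$, there are non-isomorphic simple graphs with the same polynomial $\mathcal P_q$. For $q\ge3$, there is such a pair on $(q+2)!+3(q+1)$ vertices.*

Next, we show that more rounds cannot remove the exponential size. This is the lower bound method of Anderson and Dawar [2017] and Dawar and Wilsenach [2020], transferred to encodings in Appendix B.3.

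**Proposition 4.3.** *There is a polynomial-time color update function on vertex-colored graphs such that every encoding that weakly simulates it has $2^{\Omega(n)}$ vertices. This holds even if the factor depends on $n$.*

Combining these results gives the threshold stated in the title.

**Corollary 4.4.** *For every fixed $r\ge2$ and all large $n$,*
$$s_1(n)=\infty,\qquad 2^{(1/2-o(1))n\log\log n}\le s_2(n)\le 2^{O(n\log n)},\qquad s_\zeta(n)=2^{\Theta(n)}\ \text{ for all }\zeta\ge3.$$

## 5 Discussion and Conclusion

**Discussion.** Our bounds count the vertices and edges of the transformed graph. They do not bound the number of parameters of a network that realizes WL, and the deck encoding is not meant for practical use.

Simulation concerns the colors of objects. For graph-level tasks, a global readout takes the place of the last round. The multiset of all colors after two rounds of the deck encoding already determines the structure. Likewise, the proof of Theorem 4.1 applies to the multiset of all colors after one round.

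**Implications.** The increase in size that Jogl et al. [2023] could not exclude does occur. For fixed arity, it is at worst single-exponential in the number of points. Their simulation of the subgraph GNN DSS saves edges by raising the factor from 2 to 3. For universal simulation, this same step changes the order of growth of the exponent, and no later step does.

**Conclusion.** For structures of every fixed arity $r\ge2$, the least factor that allows universal simulation at size $2^{O(n)}$ is three. We have not determined the exact size for factor 2. It remains open where $\log s_2(n)$ lies between $n\log\log n$ and $n\log n$.

## A Proofs for Universal Simulation (Section 3)

We assume that $n$ is large in terms of $r$. For bounded $n$, Theorem 3.2 holds with an injective labeling once $c$ is large enough that $k\ge n$.

### A.1 Definable Relations

Let $T=\lceil\log n\rceil^{c_0}$, where $c_0$ is a sufficiently large constant. A *formula* is built from the atoms $x=y$, $\ell(x)=a$, and $F(x_1,\dots,x_r)=a$. It may use Boolean connectives and the quantifiers "there are at least $t$ points" for $1\le t\le T$. Its length is unrestricted.

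A relation on $V$ has *rank at most* $q$ if a formula of quantifier depth at most $q$ defines it in $(F,\ell)$. Boolean combinations of any size do not increase the rank.

Counting $e$-tuples up to $T$ increases the rank by at most $e$. Indeed, for nonnegative integers $N(y)$, the value $\min(T,\sum_yN(y))$ is determined by how often each value of $\min(T,N(y))$ occurs, counted up to $T$. The claim follows by induction on $e$.

A family of relations *generates* a relation if that relation is defined from the family and equality without quantifiers. The *Gaifman graph* of a family joins two distinct points if they occur together in a tuple of one of its relations. A set *hits* a tuple if it contains one of its entries.

**Lemma A.1.** *Let $D(\bar x,\bar y)$ have rank at most $q$, where $\bar y$ has length $e\in[r]$. Let $t\ge1$ be an integer with $r!(t^r+1)\le T$. Suppose that for every $\bar x$, some set of at most $t$ points hits all $\bar y$ with $D(\bar x,\bar y)$. Then there are sets $S(\bar x)$ of at most $rt^r$ points that hit all these $\bar y$, such that the relation $z\in S(\bar x)$ has rank $q+O(1)$.*

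*Proof.* Fix $\bar x$ and a hitting set $Z$ with $|Z|\le t$. Start with the family of entry sets of the tuples $\bar y$ with $D(\bar x,\bar y)$. For $i=e,e-1,\dots,0$, we maintain three properties:

- Every member meets $Z$.
- Every original member contains a current member.
- Every set of size $i$ lies in at most $t^{e-i}$ members.

They hold for $i=e$.

To pass from $i$ to $i-1$, call a set $Y$ of size $i-1$ *heavy* if it lies in more than $t^{e-i+1}$ members. A heavy set meets $Z$. Otherwise, every member containing $Y$ would contain $Y\cup\{z\}$ for some $z\in Z$, and there are at most $t\cdot t^{e-i}$ such members.

Delete all members that contain a heavy set, and add the heavy sets. A heavy set now lies in exactly one member. Any other set of size $i-1$ lies in no new member. Thus the three properties hold for $i-1$.

For $i=0$, the family has at most $t^e$ members, all of them nonempty. Let $S(\bar x)$ be their union.

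The procedure does not refer to $Z$. Each step counts sets of size at most $r$ up to $t^r+1$. This can be done by counting injective tuples of each length up to $r!(t^r+1)$. Hence each of the at most $r$ steps adds $O(1)$ to the rank. □

**Lemma A.2.** *Consider a graph with at most $n$ vertices and maximum degree $\Delta$, and let $L\ge1$. There is a set $A$ of at most $2n/L$ vertices such that*

1. *every component that misses $A$ has at most $L^2$ vertices,*
2. *every vertex of the other components has distance at most $L^2$ from $A$, and*
3. *each $a\in A$ is a nearest member of $A$ for at most $1+\Delta L^2$ vertices of its component.*

*Proof.* For a set $A$, let $C_A(w)=\{v\mid\operatorname{dist}(v,w)<\operatorname{dist}(v,A)\}$.

Sample $A_0$ by including each vertex independently with probability $1/L$. Fix $v$ and list its component in order of distance from $v$. Every $w$ with $v\in C_{A_0}(w)$ precedes all sampled vertices in this list. So the expected number of such $w$ is at most $L$. Therefore some $A_0$ satisfies
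$$|A_0|+L^{-2}\sum_w|C_{A_0}(w)|\le2n/L.$$

Obtain $A$ by adding every $w$ with $|C_{A_0}(w)|>L^2$. Then $|A|\le2n/L$. We have $C_A(w)\subseteq C_{A_0}(w)$ for all $w$, and $C_A(w)=\emptyset$ for $w\in A$. Thus $|C_A(w)|\le L^2$ for all $w$.

If the component of $w$ misses $A$, it equals $C_A(w)$. This proves the first claim.

Otherwise, take a shortest path from a vertex $v\notin A$ to a nearest $a\in A$, and let $w$ precede $a$ on it. All vertices of the path except $a$ lie in $C_A(w)$. This proves the second claim. It also proves the third, since $a$ has at most $\Delta$ neighbors $w$. □

### A.2 Decomposing a Structure into Small Pieces

We construct a labeling in *stages*, starting from $\ell\equiv1$. A stage has a parameter $m\le n$ and a set $W\subseteq V$, partitioned into *classes* of size at most $m$. The parameter will at least halve from one stage to the next. Within a stage, we write
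$$\lambda=\lceil\log m\rceil,\qquad L=\lambda^2.$$

At the start of a stage, we fix a map $\nu:W\to\{m+1,\dots,2m\}$ that is injective on each class. To *name* a point $v\in W$, we set $\ell(v)=\nu(v)$, unless $v$ was named before.

A newly named point is the only point of its class with its label. This remains true when other points are named, because different stages use disjoint sets of labels. Hence $\{v\}$ has at most the rank of that class. Our formulas use labels only to define these singletons, so later naming never changes a relation that we have already defined.

**Lemma A.3.** *Consider a stage with $m\ge4$. Let $2\le j\le r$, and let $\mathcal R$ be a family of $j$-ary relations on $W$. Suppose that these relations, the classes, and the singletons of named points have rank at most $q$.*

*After naming $O(n/L)$ points, $\mathcal R$ is generated by relations on $W$ of rank $q+O(1)$ and arity at most $j$. Those of arity $j$ together have a Gaifman graph of maximum degree $\lambda^{O(1)}$.*

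*Proof.* For $\bar x\in W^j$, let $R(\bar x)$ be the set of relations in $\mathcal R$ that contain $\bar x$. Fix a linear order on the values of $R$. For $P\subseteq[j]$, $\bar x\in W^P$, and $\bar y\in W^{[j]\setminus P}$, we write $R(\bar x,\bar y)$ for the value on the merged tuple.

For every $P\subseteq[j]$ with $1\in P$, we construct a relation $I_P\subseteq W^P$ with at most $n\lambda^{O(1)}$ tuples. For $P\ne[j]$, we also construct a set $S(\bar x)\subseteq W$ of size $\lambda^{O(1)}$ for each $\bar x\in I_P$. We proceed by increasing $|P|$. Let $I_{\{1\}}=W$, and for $|P|\ge2$ let
$$I_P=\big\{\bar x\in W^P\ \big|\ \bar x_{P\setminus\{p\}}\in I_{P\setminus\{p\}}\text{ and }x_p\in S(\bar x_{P\setminus\{p\}})\text{ for some }p\in P\setminus\{1\}\big\}.$$
The size bound for $I_P$ follows from the bounds for smaller sets.

Now fix $P\neq[j]$ and an integer $M=\lambda^{O(1)}$ with $|I_P|\le nM$. We construct the sets $S(\bar x)$ in two steps.

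**Step 1: Grouping similar tuples.** For $\bar x,\bar x'\in I_P$, let
$$D(\bar x,\bar x')=\{\bar y\mid R(\bar x,\bar y)\ne R(\bar x',\bar y)\}.$$
Put $d=\lceil L^r\ln(MLm^r)\rceil=\lambda^{O(1)}$. Sample $Z\subseteq W$ by including each point independently with probability $1/L$.

We say that $\bar x$ and $\bar x'$ *agree* if their corresponding entries lie in the same classes and no tuple of $D(\bar x,\bar x')$ has all its entries in $Z$. This is an equivalence relation. A pair is *bad* if it agrees although $D(\bar x,\bar x')$ contains $d$ tuples with pairwise disjoint entry sets.

At most $nMm^r$ pairs have corresponding entries in the same classes. Each is bad with probability at most $(1-L^{-r})^d\le1/(MLm^r)$. Hence we can fix $Z$ such that $|Z|$ plus the number of bad pairs is at most $2n/L$. We name the points of $Z$ and all entries of bad pairs.

Partition $I_P$ into *groups*. Each tuple that occurs in a bad pair forms its own group, and the remaining tuples are grouped by agreement. Every group is definable from $I_P$, the classes, the named points, and $R$ with $O(1)$ further nested quantifiers.

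If $\bar x$ and $\bar x'$ lie in one group, then at most $rd$ points hit all of $D(\bar x,\bar x')$. To see this, take the entries of a maximal family of pairwise disjoint tuples in $D(\bar x,\bar x')$.

**Step 2: Reference values.** At most $n/L$ groups have more than $ML$ tuples. In each such group $C$, choose one tuple, name its entries, and let $C^0$ consist of this tuple. For every other group, let $C^0=C$. Define
$$\rho_C(\bar y)=\min\{R(\bar x',\bar y)\mid\bar x'\in C^0\}.$$
The level sets of $\rho_C$ need $O(1)$ further nested quantifiers.

Let $\bar x\in C$. Every $\bar y$ with $R(\bar x,\bar y)\ne\rho_C(\bar y)$ belongs to $D(\bar x,\bar x')$ for some $\bar x'\in C^0$. Thus at most $t=MLrd=\lambda^{O(1)}$ points hit all these $\bar y$.

We apply Lemma A.1 to the relation "$\bar x$ lies in some group $C$ and $R(\bar x,\bar y)\ne\rho_C(\bar y)$". This is allowed for large $c_0$, because $\lambda\le\lceil\log n\rceil$. We obtain definable sets $S(\bar x)\subseteq W$ of size $\lambda^{O(1)}$ such that
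$$R(\bar x,\bar y)=\rho_C(\bar y)\quad\text{whenever }\bar x\in C\text{ and }S(\bar x)\text{ does not hit }\bar y.\tag{1}$$

This completes the construction for $P$. There are fewer than $2^r$ sets $P$. So all exponents and the total increase in rank depend only on $r$, and we have named $O(n/L)$ points.

**Generating $\mathcal R$.** Let $|I_{[j]}|\le nM$ with $M=\lambda^{O(1)}$. Call a point *popular* if it occurs in more than $rML$ tuples of $I_{[j]}$. There are at most $n/L$ popular points, and we name them.

Let $I^\circ$ consist of the tuples of $I_{[j]}$ without popular entries. The relations of arity $j$ that we keep are $I^\circ$ and its intersections with the members of $\mathcal R$. Their Gaifman graph has maximum degree at most $r^2ML$.

We recover $R(\bar x)$ for $\bar x\in W^j$ by the following case distinction.

1. Some entry $x_p$ is a popular point $z$. We use the singleton $\{z\}$ and the $(j-1)$-ary relations obtained from $\mathcal R$ by fixing position $p$ to $z$.
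2. We have $\bar x\in I^\circ$. We use the kept relations of arity $j$.
3. Otherwise $\bar x\notin I_{[j]}$. Choose an inclusion-maximal $P\ni1$ with $\bar x_P\in I_P$. By maximality, $x_p\notin S(\bar x_P)$ for all $p\notin P$. By (1), $R(\bar x)=\rho_C(\bar x_{[j]\setminus P})$, where $C$ is the group of $\bar x_P$.

In the third case, the relations $I_P$ with $P\ne[j]$, their groups, and the level sets of $\rho_C$ all have arity less than $j$. The case distinction is therefore a quantifier-free definition from relations of the required kinds. □

**Proposition A.4.** *Every $F$ has a labeling of cost $O(n)$ and a family $\mathcal B$ of relations of arity at most $r$ and rank $O(\log\log n)$ with the following properties. The family generates all level sets of $F$, and every component of its Gaifman graph has at most $K=\lceil\log n\rceil^4$ points.*

*Proof.* At the start of each stage, we have a family $\mathcal R$ on $W$ and a family $\mathcal B$ on $V\setminus W$ that together generate the level sets of $F$. Initially $m=n$, the set $W=V$ is a single class, $\mathcal R$ consists of the level sets of $F$, and $\mathcal B$ is empty.

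Let $m_0$ be a sufficiently large constant, and suppose that $m\ge m_0$. Apply Lemma A.3 for $j=r,r-1,\dots,2$, each time replacing all current relations of arity $j$ on $W$. The result is a family $\mathcal S$ on $W$ that generates $\mathcal R$ and whose Gaifman graph has maximum degree $\Delta=\lambda^{O(1)}$.

Apply Lemma A.2 to this graph and name the points of $A$. Let $W'$ be the union of the components that meet $A$. Assign each point of $W'$ to a nearest point of $A$, breaking ties by a fixed order on $A$. This defines the classes of the next stage. Their size is at most $1+\Delta L^2\le m':=\lambda^{c_1}$, for an integer $c_1$ that depends only on $r$.

The edge relation of the Gaifman graph needs $O(1)$ further nested quantifiers. Each distance bound up to $L^2$ needs $O(\log\lambda)$ more, by repeatedly quantifying a midpoint. As the points of $A$ are named, the whole stage increases the rank by $O(\log\lambda)$.

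Every tuple of a relation in $\mathcal S$ lies in one component. So each such relation is the union of its restrictions to $W'$ and to $W\setminus W'$. The restrictions to $W'$ form the next family $\mathcal R$. We add the other restrictions to $\mathcal B$. Their components have at most $L^2\le K$ points, and they involve no point that was finished earlier.

For large $m_0$, we have $m'\le m/2$ and $\lceil\log m'\rceil\le\sqrt\lambda$. A stage names $O(n/\lambda^2)$ points with labels at most $2m$, which costs $O(n/\lambda)$. Summing over the stages gives cost $O(n)$ and rank $O(\log\log n)$.

Once $m<m_0$, we name all points of $W$, at cost at most $n\log(2m_0)$. Their singletons generate every relation on $W$. We add them to $\mathcal B$, which creates no edge in the Gaifman graph. □

### A.3 From Formulas to Counts

A *count of order* $s$ is an expression
$$e(\bar x)=\sum_{\bar y\in V^s}h(\operatorname{atp}(\bar x,\bar y)),$$
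where $h$ is a real function on atomic types. It can be evaluated in every labeled structure on $n$ points. We use the following rules.

- We can raise the order by adding a dummy variable and dividing by $n$.
- Linear combinations and renaming of arguments preserve the order.
- Multiplying two counts adds their orders.
- Summing over one argument adds 1 to the order.
- A count without arguments of order at most $k$ depends only on the $k$-deck.

**Lemma A.5.** *Let $g_1,\dots,g_N:\Omega\to\{0,1\}$, where $\Omega$ is finite. Every real function of $(g_1,\dots,g_N)$ agrees on $\Omega$ with a polynomial in the $g_i$ of degree at most $\log|\Omega|$.*

*Proof.* The function agrees with some multilinear polynomial. Consider a monomial $\prod_{i\in I}g_i$ with $2^{|I|}>|\Omega|$. Some pattern $a\in\{0,1\}^I$ does not occur on $\Omega$. Hence $\prod_{i\in I}(g_i-1+a_i)$ vanishes on $\Omega$. This identity expresses the monomial by monomials of smaller degree. We repeat until no such monomial remains. □

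**Lemma A.6.** *Let $q=O(\log\log n)$. For every $(F,\ell)$, there is a set $\Lambda$ of at most $\lceil n/\log n\rceil$ points with the following property. Let $\ell^*$ be a labeling that refines $\ell$ and gives every point of $\Lambda$ a label of its own. If a relation has arity at most $r$ and rank at most $q$ in $(F,\ell)$, then its indicator agrees on $(F,\ell^*)$ with a count of order $(\log n)^{O(q)}$.*

*Proof.* Put $w=r+q$. Let $\operatorname{tp}_0$ be the atomic type in $(F,\ell)$. Let $\operatorname{tp}_{i+1}(\bar x)$ consist of $\operatorname{tp}_i(\bar x)$ and, for every type $\tau$, the number $\min(T,|Y_\tau(\bar x)|)$, where
$$Y_\tau(\bar x)=\{y\mid\operatorname{tp}_i(\bar x,y)=\tau\}.$$
By induction on formulas, tuples with the same $\operatorname{tp}_i$ satisfy the same formulas of depth at most $i$. We only need $\operatorname{tp}_i$ for $i\le q$ and tuples of length at most $w-i$. At most $qwn^w$ nonempty sets $Y_\tau(\bar x)$ arise in this way.

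Let $b=\lceil\log^3n\rceil$. In each of these sets that has at least $Tb$ points, choose $T$ disjoint blocks of size $b$. Draw $\lceil n/\log n\rceil$ points uniformly and independently. They miss a given block with probability at most $\exp(-\log^2n)$, and there are $2^{O(\log n\log\log n)}$ blocks. Hence some choice $\Lambda$ meets all blocks, which gives
$$|Y_\tau(\bar x)\cap\Lambda|<T\quad\Longrightarrow\quad|Y_\tau(\bar x)|<Tb.\tag{2}$$

Let $s_i$ bound the order needed for the indicators of all unions of $\operatorname{tp}_i$-classes of tuples of a fixed length at most $w-i$. We have $s_0=0$.

Let $g_\tau(\bar x,y)$ be the indicator of a $\operatorname{tp}_i$-class $\tau$. For $a\in\Lambda$, the Boolean function
$$g_\tau(\bar x,a)=\sum_y[\ell^*(y)=\ell^*(a)]\,g_\tau(\bar x,y)$$
has order $s_i+1$. The same holds for the function $N(\bar x)=|Y_\tau(\bar x)|$.

Let $u(\bar x)$ be the indicator of $|Y_\tau(\bar x)\cap\Lambda|\ge T$. It is a function of the values $g_\tau(\bar x,a)$ with $a\in\Lambda$. By Lemma A.5, it has order at most $(s_i+1)w\log n$.

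For $t\in[T]$, let $p_t$ be the polynomial of degree less than $Tb$ that agrees with the indicator of $z\ge t$ for $z=0,\dots,Tb-1$. By (2),
$$[N(\bar x)\ge t]=u(\bar x)+(1-u(\bar x))\,p_t(N(\bar x)).$$
The right side has order at most $(s_i+1)(w\log n+Tb)$.

These Boolean functions, together with the indicators of the $\operatorname{tp}_i$-classes, determine $\operatorname{tp}_{i+1}(\bar x)$. A second application of Lemma A.5 gives
$$s_{i+1}\le(s_i+1)(w\log n+Tb)\,w\log n=(s_i+1)(\log n)^{O(1)}.$$
Thus $s_q=(\log n)^{O(q)}$. □

### A.4 Reconstruction from the Deck (Theorem 3.2)

*Proof.* Take $\ell$ and $\mathcal B$ from Proposition A.4 and $\Lambda$ from Lemma A.6. Add the prescribed points to $\Lambda$. Let $\ell_0$ map $\Lambda$ injectively into $\{2,\dots,n+1\}$ and all other points to 1. Its cost is $O(n)$.

Combine the two labelings into $\ell^*=\langle\ell,\ell_0\rangle$, using an injective pairing of positive integers with $\langle a,b\rangle\le\max(a,b)^2$. Then $\ell^*$ has cost $O(n)$.

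For each $B\in\mathcal B$, fix a count $e_B$ that agrees with the indicator of $B$ on $(F,\ell^*)$. These counts have a common order $s=2^{O((\log\log n)^2)}$. Put $p=K+r$. For large $c$, the cost of $\ell^*$ is at most $cn$, and
$$k\ge\max\{4s+r,\ s\log(2n^p)+p\}.$$

Let $(F',\ell')$ have the same $k$-deck as $(F,\ell^*)$. Its point set $V'$ also has size $n$. We prove that the two labeled structures are isomorphic. To preserve labels as well, we add the level sets of $\ell^*$ to $\mathcal B$. They are unary, and their indicators are counts of order 0.

**Transferring the relations.** The count $\sum_{\bar x}e_B(\bar x)^2(1-e_B(\bar x))^2$ has order at most $4s+r$ and vanishes on $(F,\ell^*)$. It therefore vanishes on $(F',\ell')$. So $e_B$ is also Boolean there, and it defines a relation $B'$ on $V'$. Let $\mathcal B'$ be the resulting family.

**Comparing small substructures.** Apply Lemma A.5 to the disjoint union of $V^p$ and $(V')^p$. As Boolean functions, take the equalities, the indicators of feature values, and the counts $e_B$, each applied to all choices of positions.

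It follows that every atomic type of $p$-tuples in the expanded structures $(F,\mathcal B)$ and $(F',\mathcal B')$ has an indicator given by one count that is valid in both. This count has order at most $s\log(2n^p)$. Summing over its $p$ arguments shows that the expanded structures have the same $p$-deck.

In particular, the quantifier-free formulas that define $F$ from $\mathcal B$ also define $F'$ from $\mathcal B'$. It remains to prove that $\mathcal B$ and $\mathcal B'$ are isomorphic.

**Counting components.** Suppose that a Gaifman component of $\mathcal B'$ has more than $K$ points. By adding one tuple at a time, we find a connected induced substructure with more than $K$ and at most $p$ points. The $p$-deck of $\mathcal B$ contains no such substructure, which is a contradiction.

For every connected structure $J$ on at most $K$ points, $\mathcal B$ and $\mathcal B'$ contain equally many induced copies of $J$. Each copy is a component or lies in a larger component. By downward induction on the size of $J$, both have equally many components isomorphic to $J$. Hence $\mathcal B\cong\mathcal B'$. □

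### A.5 The Deck Encoding (Theorem 3.4)

*Proof.* Permutations of $V$ act on objects, tuples, and labelings, and they preserve costs and edge features. So the deck encoding satisfies Definition 2.2.

The sum of $\prod_v\ell(v)^{-2}$ over all labelings is $(\pi^2/6)^n$. Each labeling of cost at most $cn$ contributes at least $4^{-cn}$. Hence there are at most $(4^c\pi^2/6)^n$ such labelings. Since $n^k=2^{o(n)}$, the size is $2^{O(n)}$.

After one round, the color of $\bar y$ determines all values $F(y_{i_1},\dots,y_{i_r})$. It also determines the equalities, because $y_i=y_j$ holds exactly if $(i,\dots,i)$ and $(j,\dots,j)$ occur in the same edge feature. After two rounds, the color of $\ell$ determines the $k$-deck of $(F,\ell)$.

Suppose that $c_F^3(\bar x)=c_{F'}^3(\bar x')$. Take $\ell$ from Theorem 3.2 with the entries of $\bar x$ as prescribed points. The message that $\ell$ sends to $\bar x$ in the third round equals a message that some $\ell'$ sends to $\bar x'$. Thus $(F,\ell)$ and $(F',\ell')$ have the same $k$-deck, and $\ell(x_i)=\ell'(x_i')$ for all $i$.

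By Theorem 3.2, the labeled structures are isomorphic. Each label $\ell(x_i)$ occurs only once, so the isomorphism maps $\bar x$ to $\bar x'$. □

## B Proofs for Limits of Universal Simulation (Section 4)

Let $H$ be an encoding with $N$ vertices. For a vertex $w$, let $\Gamma_w$ be the group of permutations of $V$ that extend to an automorphism of $H$ fixing $w$.

The automorphisms that extend permutations of $V$ form a group that maps onto $\operatorname{Sym}(V)$. The stabilizer of $w$ has index at most $N$ in this group, and its image is $\Gamma_w$. Since WL commutes with isomorphisms, we obtain
$$[\operatorname{Sym}(V):\Gamma_w]\le N,\qquad c^t_{F\circ\gamma}(w)=c^t_F(w)\quad\text{for all }\gamma\in\Gamma_w.\tag{3}$$
If $w$ is an object, then $\Gamma_w$ consists of all permutations that fix its entries.

### B.1 Two Rounds (Theorem 4.1)

We first recall the argument of Bochert [1889]. The *support* of a permutation is the set of points that it moves.

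**Lemma B.1.** *If a group $\Gamma\le\operatorname{Sym}(\Omega)$ contains no 3-cycle, then some $D\subseteq\Omega$ with $|D|\ge|\Omega|/2$ contains the support of no nonidentity element of $\Gamma$.*

*Proof.* Take a largest set $D$ that contains no such support, and suppose that $|D|<|\Omega|/2$. Then $\Omega\setminus D$ contains the support of some $g\ne1$. Pick a point $a$ moved by $g$. By maximality, $D\cup\{a\}$ contains the support of some $h\ne1$, and $h$ moves $a$. The two supports meet exactly in $a$, so the commutator of $g$ and $h$ is a 3-cycle. □

*Proof of Theorem 4.1.* We construct the graphs, determine their isomorphism types, and then compare their colors.

**The graphs.** Let $m\ge4$ and $t\ge1$. A *gadget* has $m$ ports, numbered by $[m]$. For every even permutation $\alpha$ of $[m]$, it has a path $z_{\alpha,0},z_{\alpha,1},\dots,z_{\alpha,m}$ of new points. For $i\in[m]$, the point $z_{\alpha,i}$ is also adjacent to port $\alpha(i)$. Every even permutation of the ports extends to an automorphism of the gadget.

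Take disjoint *layers* $X_0,\dots,X_{t+1}$, each a copy of $[m]$. Attach one gadget with ports $X_0$ and another with ports $X_{t+1}$. Join $X_0$ to $X_1$ by the identity matching.

For $\sigma=(\sigma_1,\dots,\sigma_t)\in\operatorname{Sym}(m)^t$ and each $i\in[t]$, join $a\in X_i$ to $\sigma_i(a)\in X_{i+1}$. This defines a simple graph $G_\sigma$ on $(m+1)!+(t+2)m$ points. We call $\sigma$ *even* or *odd* according to the product $\sigma_t\cdots\sigma_1$.

Choose $m$ maximal with $(m+1)!\le\sqrt n$, and then $t$ maximal such that $G_\sigma$ has fewer than $n$ points. Add isolated points, one of which is $o$, to reach $n$ points. Then
$$\log m=(1-o(1))\log\log n,\qquad tm=(1-o(1))n.$$

**Parity determines the isomorphism type.** By renumbering the inner layers, we can make all matchings the identity except the last, which becomes $\sigma_t\cdots\sigma_1$. An automorphism of the second gadget changes this product by any even permutation. So graphs of equal parity are isomorphic by a map that fixes $o$.

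Conversely, the ports are the points of degree greater than 3. Deleting them leaves three kinds of components:

- The gadget paths each contain a point of original degree 1. Starting from that point, such a path orders one of the two port sets.
- The connecting paths consist of points of original degree 2. They define a bijection between the two port sets.
- The remaining components are the originally isolated points.

The bijection carries the orderings of one side to those of the other exactly if $\sigma$ is even. Hence parity is an isomorphism invariant.

Let $G^+$ and $G^-$ be an even and an odd graph. The description above can be checked in polynomial time. Thus the update function that tells every object whether the input is isomorphic to $G^+$ runs in polynomial time.

**A 3-cycle hides a crossing.** Write $c_\sigma$ for the WL colors on input $G_\sigma$. Suppose that $\Gamma_w$ contains a 3-cycle $\gamma=(x\ y\ z)$ within a layer $X_i$, where $i\in[t]$. Let $\iota_w$ replace $\sigma_i$ by $\sigma_i\circ(x\ y)$. This is an involution on $\operatorname{Sym}(m)^t$ that reverses parity. We claim that
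$$c^1_{\iota_w(\sigma)}(w)=c^1_\sigma(w)\quad\text{for all }\sigma.\tag{4}$$

Passing from $\sigma$ to $\iota_w(\sigma)$ exchanges the input features of $(x,v)$ and $(y,v)$ for every $v\in X_{i+1}$. It does the same for $(v,x)$ and $(v,y)$, and changes nothing else.

An automorphism that extends $\gamma$ and fixes $w$ maps $(x,v)$ to $(y,v)$. So these two objects have the same feature in $H$. Moreover, either neither has an edge to $w$, or both have such an edge with the same feature. The same holds for $(v,x)$ and $(v,y)$. Therefore $w$ receives the same multiset in the first round.

The initial color of $w$ is unchanged as well. Indeed, if $w$ is an object, then $\gamma$ fixes it, so it is none of the exchanged objects. This proves (4).

For $w=(o,o)$, the group $\Gamma_w$ contains all permutations that fix $o$. By (3), the colors of $(o,o)$ depend only on the parity of $\sigma$. By (4), its color after one round is the same for both parities. This proves the first assertion.

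**In a small encoding, every vertex has such a 3-cycle.** Suppose that
$$N<\Big(\frac m{2e}\Big)^{tm/2}=2^{(1/2-o(1))n\log\log n}.$$
Let $\Sigma=\prod_{i=1}^t\operatorname{Sym}(X_i)$. By (3), $\Gamma_w\cap\Sigma$ has index at most $N$ in $\Sigma$.

Assume that $\Gamma_w\cap\Sigma$ contains no 3-cycle. Take $D\subseteq X_1\cup\dots\cup X_t$ from Lemma B.1 and put $d_i=|D\cap X_i|$. The elements of $\prod_i\operatorname{Sym}(D\cap X_i)$ lie in distinct cosets of $\Gamma_w\cap\Sigma$. Hence
$$N\ge\prod_{i=1}^t d_i!\ge\prod_{i=1}^t(d_i/e)^{d_i}\ge\Big(\frac m{2e}\Big)^{tm/2}.$$
The last step holds because $d\ln(d/e)$ is convex, it is increasing for $d\ge1$, and the mean of the $d_i$ is at least $m/2$.

This contradicts the bound on $N$. Every 3-cycle in $\Sigma$ lies within one layer, so each vertex $w$ has an involution $\iota_w$ satisfying (4).

**Cancellation.** Let $M_\sigma$ be the multiset that $(o,o)$ receives in the second round, viewed as a vector of multiplicities. By (3), it has one value $M^+$ for all even $\sigma$ and one value $M^-$ for all odd $\sigma$.

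Write $\mathbf 1_a$ for the unit vector of a message $a$, and $f_w$ for the feature of the edge from $w$ to $(o,o)$. Then
$$\frac{(m!)^t}{2}\,(M^+-M^-)=\sum_\sigma\operatorname{sgn}(\sigma)M_\sigma=\sum_{w\to(o,o)}\ \sum_\sigma\operatorname{sgn}(\sigma)\,\mathbf 1_{(c^1_\sigma(w),f_w)}.$$
Each inner sum vanishes by (4). Thus $M^+=M^-$. Together with the first assertion, this shows that $(o,o)$ has the same color after two rounds. □

### B.2 Homomorphism Polynomials (Corollary 4.2)

*Proof.* Take the graphs $G_\sigma$ with $m=\max(q+1,4)$, with $t=1$, and without isolated points. Fix a map $\kappa$ from the points to $[q]$. Two distinct points $x,y\in X_1$ satisfy $\kappa(x)=\kappa(y)$. Replacing $\sigma_1$ by $\sigma_1\circ(x\ y)$ reverses the parity and preserves the monomial of $\kappa$.

Summing over $\kappa$ gives $\sum_\sigma\operatorname{sgn}(\sigma)\mathcal P_q(G_\sigma)=0$. Graphs of equal parity are isomorphic, so the even and the odd graphs have the same polynomial. They have $(m+1)!+3m$ vertices. □

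### B.3 Any Number of Rounds (Proposition 4.3)

We use two published results.

- If $n>8$ and $1\le k\le n/4$, then every subgroup of $\operatorname{Sym}(V)$ of index less than $\binom nk$ contains $\operatorname{Alt}(V\setminus S)$ for some $S$ with $|S|<k$. See Dixon and Mortimer [1996, Theorem 5.2B], in the form used by Dawar and Wilsenach [2020].
- For every $k$, there are non-isomorphic vertex-colored graphs of maximum degree 3 with $O(k)$ vertices that satisfy the same sentences of counting logic with $2k$ variables [Cai et al., 1992].

*Proof.* Choose $k=\lfloor\varepsilon n\rfloor$ with a constant $0<\varepsilon\le1/4$ so small that these graphs have at most $n/2$ vertices. Pad both to $n$ points with isolated points of a new color. This preserves their equivalence. Call the resulting structures $F$ and $F'$.

For assignments $a,a'$ of points to the same variables, write $a\equiv a'$ if they satisfy the same formulas of this logic in $F$ and $F'$, respectively. Suppose that $a\equiv a'$ and that fewer than $2k$ variables are assigned. Then the counting quantifiers give a bijection $g$ of $V$ with $(a,v)\equiv(a',g(v))$ for all $v$.

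Assume that $N<\binom nk$. By (3), each vertex $w$ has a set $S_w$ of fewer than $k$ points with $\operatorname{Alt}(V\setminus S_w)\le\Gamma_w$. For an object $w$, we take the set of its entries.

For $\alpha\in\operatorname{Sym}(V)$, the color $c^t_{F\circ\alpha}(w)$ depends only on the restriction of $\alpha$ to $S_w$. Indeed, let $\beta$ have the same restriction. If $\alpha^{-1}\beta$ is odd, compose $\beta$ with a transposition of two padding points outside $\alpha(S_w)$. This does not change $F\circ\beta$. Now $\alpha^{-1}\beta\in\Gamma_w$, and (3) applies. The same argument works for $F'$.

We may therefore write $c_w^t(F,a)$ and $c_w^t(F',a')$ for injections $a,a':S_w\to V$. We prove by induction on $t$ that
$$a\equiv a'\quad\Longrightarrow\quad c_w^t(F,a)=c_w^t(F',a').$$

For $t=0$, the color is either independent of the input or determined by the atomic type of the assignment.

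For the induction step, consider the vector of multiplicities of the messages to $w$. It is the same for all permutations extending $a$, so it equals its average over them. This average is
$$\sum_{u\to w}\ \mathbb E_b\ \mathbf 1_{(c_u^t(F,\,b|_{S_u}),\,f_{uw})},$$
where $b$ is a uniformly random injective extension of $a$ to $S_w\cup S_u$.

The set $S_w\cup S_u$ has fewer than $2k$ points. Adding one point at a time gives a bijection between the extensions of $a$ and those of $a'$ that preserves $\equiv$. By the induction hypothesis, the averages for $F$ and $F'$ agree. This completes the induction.

Finally, take $w=(v,v)$ for a point $v$. Equivalent assignments to $S_w=\{v\}$ exist. So $w$ has the same color in every round on some copy of $F$ and some copy of $F'$.

Let $\phi$ give every object a canonical form of the input if the input is a colored graph of maximum degree at most 3, and a constant otherwise. This function is equivariant and computable in polynomial time [Babai and Luks, 1983]. It separates the two copies in one application. Hence every encoding that weakly simulates $\phi$ has at least $\binom nk=2^{\Omega(n)}$ vertices. □
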